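# Determinacy and indeterminacy in a spatial exchange economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibria of the spatial exchange economy of Bacon, Carlier and Nazaret on a bounded Lipschitz domain, with continuous positive endowments and smooth, strictly concave utilities satisfying boundary conditions. Suppose that each transport cost is semiconcave, or satisfies the triangle inequality and is semiconcave off the diagonal, like the Euclidean distance. We prove that, for almost every positive monetary endowment, all equilibria are isolated and stable under perturbations of that endowment. They are finite in number if the frictionless economy has at most countably many equilibria, which is generic. For the Manhattan distance this fails robustly: on a square with three goods, we construct an open set of economies, each of which has an infinite-dimensional continuum of equilibria.

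**Keywords:** exchange economy, optimal transport, generic determinacy, Gårding inequality, Prékopa–Leindler inequality, chattering.

**MS Classification:** 49Q22, 91B50, 91B72.

## 1 Introduction

In the model of Bacon, Carlier and Nazaret [2], several goods are shipped between a continuum of locations, at a cost paid in money. Their second welfare theorem says that a spatial Pareto optimum is an equilibrium once money has been suitably distributed. The present article asks whether the distribution of money in turn determines the outcome, at least locally. Comparative statics rests on this, as does the interpretation of any computed equilibrium. With finitely many consumers and commodities, Debreu's theorem [6] gives finitely many equilibria for almost all endowments. A spatial economy has infinitely many of both, since a good at a given place is a commodity of its own. We show that the answer then depends on the shape of the transport cost.

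We work on a bounded Lipschitz domain with continuous positive endowments. Utilities are smooth and strictly concave, with boundary conditions met by the Cobb–Douglas and CES families. Our first result, Theorem 5.2, is a spatial version of Debreu's theorem. It covers semiconcave costs, and costs which satisfy the triangle inequality and are semiconcave off the diagonal. These include $|x-y|^r$ for $0<r\le1$ and $r\ge2$, hence all three costs simulated in [2]. For almost every positive monetary endowment, each equilibrium is isolated, survives perturbations of that endowment, and moves by at most a constant times the perturbation. The equilibria are finite in number under a generic condition on the frictionless economy.

Our second result, Theorem 6.1, shows that the assumption on the cost cannot be dropped. For the Manhattan distance on a square, there is a smooth economy with three goods such that *every* $C^1$-close choice of endowments has a Hilbert cube of equilibria. The same holds for every polygonal norm on a suitable parallelogram. The economy is convex and all these equilibria are efficient. Its preferences vary with location and may have inferior goods.

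To see where the difference comes from, think of a city in which goods travel along east–west streets. With the Euclidean distance, a small price difference between neighbouring streets bends the trade routes. This smooths price perturbations, and the income effects responsible for multiple equilibria become compact. With the Manhattan distance nothing crosses between streets until the price gradient reaches a threshold. Small self-sustaining patterns of north–south trade can then appear at any latitude, independently of one another.

For finitely many consumers and infinitely many commodities, generic determinacy was proved by Shannon [18], Shannon and Zame [19] and Riedel [16], using the welfare weights of Negishi [14]. Covarrubias [5] treats separable utilities. When both sets are infinite, indeterminacy can be robust, as Kehoe and Levine [10] showed for overlapping generations. Kehoe, Levine, Mas-Colell and Zame [11] relate determinacy in such economies to Fredholm properties of a differentiable excess demand. Here differentiability is not available, and the Fredholm property has to be derived from the transport cost. In economic geography, Allen and Arkolakis [1] prove uniqueness under a gravity structure, and Berliant and Kung [3] find indeterminacy under increasing returns. We know of no earlier generic determinacy theorem for a continuum of locations linked by optimal transport.

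Our main estimate is a Gårding inequality for the map sending Pareto weights to transfers. Its local ingredient is the strong convexity of the Kantorovich functional, due to Delalande and Mérigot [8]. The use of the Prékopa–Leindler inequality for semiconcave costs comes from Chizat, Delalande and Vaškevičius [4] and Kitagawa, Letrouit and Mérigot [12]. Sard's theorem for Lipschitz maps was used in equilibrium theory by Rader [15] and in [19]. The counterexample draws on the accumulation of switches found by Fuller [9] in relay control and by Schatzman [17] for bouncing particles. It also uses the freedom in aggregate demand familiar from [7].

Section 2 sets out the model. Section 3 parametrizes equilibria by Pareto weights, and section 4 proves the Gårding inequality. Generic determinacy is deduced in section 5, and section 6 is devoted to the counterexample.

## 2 Assumptions and notations

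The region $X$ is the closure of a bounded Lipschitz domain of $\mathbb R^d$, with Lebesgue measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(X)$, and give $C(X)$ the uniform norm. Set $\mathbb R^N_{++}=(0,\infty)^N$. The endowment of the $N$ goods is a fixed $\alpha\in C(X,\mathbb R^N_{++})$.

Each cost $c_i$ is continuous, nonnegative and zero on the diagonal. We denote by $\Pi(\alpha_i,\beta_i)$ the set of transport plans between two densities, and by $T_{c_i}(\alpha_i,\beta_i)$ the optimal cost. A cost $c$ is *semiconcave on* $\Sigma\subset X\times X$ if there is $L$ such that, for every $(x,y)\in\Sigma$, some vectors $\xi,\xi'$ of length at most $L$ satisfy, for all $z\in X$,

$$
\begin{aligned}
c(z,y)&\le c(x,y)+\xi\cdot(z-x)+L|z-x|^2,\\
c(x,z)&\le c(x,y)+\xi'\cdot(z-y)+L|z-y|^2 .
\end{aligned}\tag{2.1}
$$

In sections 4 and 5, each $c_i$ satisfies one of the following conditions.

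- **(C1)** $c_i$ is semiconcave on $X\times X$.
- **(C2)** $c_i$ satisfies the triangle inequality and is semiconcave on every compact set disjoint from the diagonal.

Condition (C1) holds for $C^2$ costs. Condition (C2) holds for $|x-y|^r$ with $0<r\le1$, and for norms which are $C^2$ away from the origin. The powers $1<r<2$ are not covered.

Derivatives of the utility $U(x,\beta)$ are taken in $\beta$. We always assume the following.

- **(U1)** $U$ is continuous on $X\times\mathbb R^N_+$, and for each $\delta>0$ there is $C_\delta$ with $U(x,\beta)\le\delta|\beta|+C_\delta$.
- **(U2)** On $X\times\mathbb R^N_{++}$, $\nabla U$ and $D^2U$ are continuous, $\nabla U\in\mathbb R^N_{++}$, and $D^2U$ is negative definite. The function $U(x,\cdot)$ has no supergradient on the boundary of $\mathbb R^N_+$.
- **(U3)** For each $R$, the pairs $(x,\beta)$ for which some $j$ satisfies $\beta_j\le R$ and $\partial_jU=\min_i\partial_iU$ form a bounded set.

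Condition (U3) says that a consumer who buys a lot buys a lot of the cheapest good. Cobb–Douglas and CES utilities of degree less than one satisfy all three conditions.

By (U1)–(U2), $\nabla U(x,\cdot)$ is a bijection of $\mathbb R^N_{++}$. Its inverse $B(x,q)$ is continuous, with a continuous negative definite derivative in $q$. The demand at prices $p\in\mathbb R^N_{++}$ and income $I>0$ is

$$
\mathcal D(x,p,I)=B\big(x,e^{-\Lambda(x,p,I)}p\big),
$$

where the continuous function $\Lambda$ is determined by $p\cdot\mathcal D=I$.

Given $p\in C(X)^N$, define

$$
\pi_i(x)=\max_{y}\{p_i(y)-c_i(x,y)\},\qquad G_i(x,y)=c_i(x,y)+\pi_i(x)-p_i(y)\ge0 .
$$

A pair $(p,\beta)$, with $\beta\in L^1(X,\mathbb R_+^N)$, *clears the markets* if for each $i$ some $\gamma_i\in\Pi(\alpha_i,\beta_i)$ is supported in $\{G_i=0\}$. As in [2], an *equilibrium* for a positive monetary endowment $w\in C(X)$ is a market clearing pair with positive prices and

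$$
\beta=\mathcal D(\cdot,p,\pi\cdot\alpha+w).
$$

We call it *regular* if it has the next two properties.

- **(R1)** If $w_n\to w$ uniformly, then for large $n$ there are equilibria for $w_n$ converging uniformly to $(p,\beta)$.
- **(R2)** There is $C$ such that $\|p'-p\|+\|\beta'-\beta\|\le C\|w'-w\|$ whenever $(p',\beta')$ is an equilibrium for $w'$ and $(p',\beta',w')$ is uniformly close to $(p,\beta,w)$.

Taking $w'=w$ shows that regular equilibria are isolated.

Let $(e_j)$ be a linearly independent sequence in $C(X)$ whose span is dense in $L^2(X)$. Let $P_n$ be the orthogonal projection on $E_n=\operatorname{span}(e_1,\dots,e_n)$. Consider a random series

$$
w=w_0+\sum_j\xi_je_j,\tag{2.2}
$$

almost surely uniformly convergent, where $w_0\in C(X)$ and the $\xi_j$ are independent and have densities. A property holds for *almost every positive* $w$ if, for every choice of $(e_j)$ and every such series, it holds almost surely on the event $\{\min w>0\}$. This includes random fields of any prescribed smoothness.

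Finally, a *frictionless equilibrium* is a unit vector $\bar p\in\mathbb R^N_{++}$ such that $\bar\beta=\mathcal D(\cdot,\bar p,\bar p\cdot\alpha)$ satisfies $\int\bar\beta=\int\alpha$.

## 3 Pareto weights and transfers

### 3.1 A lower bound on prices

Let $(p,\beta)$ clear the markets, with $\beta\in\mathbb R^N_{++}$ a.e. Every point is then a destination, so $p_i(y)=\min_x\{\pi_i(x)+c_i(x,y)\}$. Hence $p_i$ and $\pi_i$ inherit the modulus of continuity of $c_i$. Since $\pi_i\ge p_i$, goods never move to a lower price, which gives

$$
\int_{\{p_i\le s\}}\beta_i\le\int_{\{p_i\le s\}}\alpha_i\qquad\text{for all }s.\tag{3.1}
$$

The plans $\gamma_i$ are optimal, and

$$
\int_X(p\cdot\beta-\pi\cdot\alpha)=\sum_iT_{c_i}(\alpha_i,\beta_i).\tag{3.2}
$$

**Lemma 3.1.** *For each $R$ there is $\delta>0$ with the following property. Suppose that $p$ is continuous, $|p|\le R$, (3.1) holds, and $p=e^\lambda\nabla U(\cdot,\beta)$ a.e. for some function $\lambda$. If either $\lambda\ge-R$ or $p\cdot\beta\ge1/R$, then $p_i\ge\delta$ for all $i$.*

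*Proof.* Put $M=N\|\alpha\|_\infty+1$, and consider a point where a cheapest good $j$ has $\beta_j\le M$. There $\beta$ is bounded, by (U3). Concavity gives $e^{-\lambda}p\cdot\beta\le U(x,\beta)-U(x,0)$, so $\lambda$ is bounded below in both cases. Thus $\nabla U(x,\beta)$ is bounded. As there are no supergradients on the boundary, $\beta$ lies in a fixed compact subset of $\mathbb R^N_{++}$. It follows that $p_j>\delta$ at this point, for some $\delta=\delta(R)>0$.

Let $A_j=\{p_j\le\delta\}$ and $A=\bigcup_jA_j$. At almost every point of $A$, a cheapest good has $\beta_j>M$. By (3.1),

$$
M|A|\le\sum_j\int_{A_j}\beta_j\le N\|\alpha\|_\infty|A| .
$$

So $|A|=0$, and we conclude by continuity. ∎

### 3.2 The Negishi map

For $\lambda\in C(X)$, we look for a market clearing pair with

$$
p=e^\lambda\nabla U(\cdot,\beta)\quad\text{a.e.}\tag{3.3}
$$

These are the optimality conditions of the Pareto problem of [2] for the utility $e^\lambda U$. Given two such pairs, for $\lambda$ and $\lambda'$, we write

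$$
\ell=\lambda'-\lambda,\quad u=\pi'-\pi,\quad v=p'-p,\quad q=e^{-\lambda}p,\quad w=p\cdot\beta-\pi\cdot\alpha,
$$

and similarly $q'$, $w'$. Computing with the marginals of the plans gives

$$
\Gamma_i:=\int_Xv_i(\beta_i'-\beta_i)=\int G_i'\,d\gamma_i+\int G_i\,d\gamma_i'\ge0 .\tag{3.4}
$$

**Proposition 3.2.** *For each $\lambda\in C(X)$, exactly one market clearing pair satisfies (3.3), and it is continuous. For $\lambda,\lambda'$ in a bounded set, the prices and allocations take values in a fixed compact subset of $\mathbb R^N_{++}$, and*

$$
\sum_i\Gamma_i^{1/2}+\|q'-q\|+\|u\|+\|v\|+\|\beta'-\beta\|+\|w'-w\|\le C\|\ell\|,\tag{3.5}
$$

$$
\|u\|_\infty+\|v\|_\infty\le\omega(\|\ell\|),\tag{3.6}
$$

*where $\omega$ is a modulus of continuity.*

*Proof.* Propositions 3.1 and 3.4 and section 4.1 of [2] apply to any continuous, concave, nondecreasing and sublinear utility. They give a market clearing pair such that $p(x)$ is a supergradient of that utility at $\beta(x)$ for a.e. $x$. For $e^\lambda U$, this is (3.3), by (U2).

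For any such pair, (3.2) and concavity give

$$
\frac12\int p\cdot\alpha\le\int p\cdot(\beta-\alpha/2)\le\int e^\lambda\big(U(x,\beta)-U(x,\alpha/2)\big)\le C .
$$

Prices are therefore bounded above, by equicontinuity, and below, by Lemma 3.1. In particular $\beta=B(\cdot,q)$ is continuous.

For two pairs, we have

$$
v=(e^\ell-1)p+e^{\lambda'}(q'-q).\tag{3.7}
$$

Multiplying by $\beta'-\beta$ and integrating, we get, for some $a>0$,

$$
\int(e^\ell-1)\,p\cdot(\beta'-\beta)=\sum_i\Gamma_i-\int e^{\lambda'}(q'-q)\cdot(\beta'-\beta)\ge\sum_i\Gamma_i+a\|q'-q\|^2 .\tag{3.8}
$$

Since $|\beta'-\beta|\le C|q'-q|$, this bounds $\Gamma_i$, $q'-q$, $\beta'-\beta$ and $v$ as claimed. Uniqueness follows on taking $\ell=0$.

Next, $u_i(x)\ge v_i(y)$ on the support of $\gamma_i$, and $u_i(x)\le v_i(y)$ on that of $\gamma_i'$. So $\int u_i^2\alpha_i\le\int v_i^2(\beta_i+\beta_i')$. The bound on $w'-w$ comes from

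$$
w'-w=p\cdot(\beta'-\beta)+v\cdot\beta'-u\cdot\alpha .\tag{3.9}
$$

Finally, (3.6) follows from (3.5) and equicontinuity. ∎

We thus obtain a continuous map

$$
\mathcal W:C(X)\to C(X),\qquad\mathcal W(\lambda)=p\cdot\beta-\pi\cdot\alpha .
$$

An equilibrium for $w$ satisfies (3.3) with $\lambda=\Lambda(\cdot,p,\pi\cdot\alpha+w)$. Hence the equilibria for $w$ correspond homeomorphically to the points of $\mathcal W^{-1}(w)$.

## 4 Compactness and a Gårding inequality

### 4.1 Compactness of income effects

The first step below is a local form of the variance inequalities of [8, 4, 12]. What matters for us is that its constant is proportional to the diameter.

**Lemma 4.1.** *Let $O$ be relatively open in $X$, $x_0\in O$ and $L>0$. There are a neighbourhood $O'\subset O$ of $x_0$, compact operators $A_j:L^2(X)\to L^2(O')$ and a constant $C$ with the following property. Let $\varphi,\psi\in C(X)$ be $L$-Lipschitz on $O$, and let $g\ge0$ be measurable. Suppose that for a.e. $x\in O$ there is $\xi$, with $|\xi|\le L$, such that for all $z\in O$,*

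$$
\begin{aligned}
\varphi(z)&\ge\varphi(x)+\xi\cdot(z-x)-L|z-x|^2,\\
\psi(z)&\ge\psi(x)-g(x)+\xi\cdot(z-x)-L|z-x|^2 .
\end{aligned}\tag{4.1}
$$

*Then $f=\psi-\varphi$ satisfies $\|f-A_jf\|^2_{L^2(O')}\le C2^{-j}\int_Og$ for all $j\ge0$.*

*Proof.* Write $[h]_K$ for the mean of $h$ on $K$. We first show that, for any convex body $K\subset O$ of diameter $r$,

$$
\big[(f-[f]_K)^2\big]_K\le Cr\,[g]_K .\tag{4.2}
$$

Add $L|\cdot-x_K|^2$ to $\varphi$ and $\psi$, for some $x_K\in K$. This removes the quadratic terms from (4.1), and replaces the bound on the Lipschitz constants and on $\xi$ by $L'=L(1+2r)$. Now divide $\varphi,\psi,g$ by $L'r$. The oscillations of $\varphi$ and $\psi$ become at most $1$, and (4.1) stays true with $\min(g,2)$ in place of $g$. Add constants so that $[e^{-\varphi}]_K=[e^{-\psi}]_K=1$. Then $|\varphi|,|\psi|\le1$.

For a.e. $x\in K$ and all $z,z'\in K$ with midpoint $x$, we have

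$$
\varphi(z)+\psi(z')\ge\varphi(x)+\psi(x)-g(x).
$$

The Prékopa–Leindler inequality [20] gives $[e^{(g-\varphi-\psi)/2}]_K\ge1$. Therefore

$$
\tfrac12\big[(e^{-\varphi/2}-e^{-\psi/2})^2\big]_K=1-\big[e^{-(\varphi+\psi)/2}\big]_K\le\big[e^{-(\varphi+\psi)/2}(e^{g/2}-1)\big]_K\le C[g]_K .
$$

Undoing the normalizations proves (4.2).

Since $X$ is Lipschitz, there are a neighbourhood $O'$ of $x_0$ and a convex body $K\ni0$ with $O'+K\subset O$. Define $A_jf(x)=[f]_{x+2^{-j}K}$, which is a Hilbert–Schmidt operator. The sets $x+2^{-j}K$ are nested, so (4.2) gives

$$
|A_{j+1}f(x)-A_jf(x)|^2\le C2^{-j}[g]_{x+2^{-j}K}.
$$

Integrating over $O'$, we get $\|A_{j+1}f-A_jf\|^2_{L^2(O')}\le C2^{-j}\int_Og$. As $A_jf\to f$ uniformly, summing these norms proves the lemma. ∎

In the next statement, a superscript $0$ refers to a fixed weight $\lambda^0$, and the index $n$ refers to a pair $(\lambda_n,\lambda_n')$.

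**Proposition 4.2.** *Let $\lambda_n,\lambda_n'\to\lambda^0$ uniformly, with $t_n=\|\ell_n\|>0$. For each good $i$:*

*(a) the sequence $(\beta^0_iv_{n,i}-\alpha_iu_{n,i})/t_n$ is precompact in $L^2(X)$;*

*(b) each point where $\beta_i^0\ne\alpha_i$ has a neighbourhood on which $v_{n,i}/t_n$ is precompact in $L^2$.*

*Proof.* We drop the index $i$, and omit $n$ when possible. Let $c$ be semiconcave on a compact set $\Sigma$. Suppose that, for all large $n$, the first marginals of $\gamma|_\Sigma$ and $\gamma'|_\Sigma$ have density at least $a>0$ on a relatively open set $O$.

For $(x,y)\in\Sigma\cap\operatorname{spt}\gamma$, use $\pi(z)\ge p(y)-c(z,y)$, the same inequality for $\pi'$, and (2.1). This gives (4.1) with $\varphi=\pi$, $\psi=\pi'$ and

$$
g(x)=\min\{G'(x,y):(x,y)\in\Sigma\cap\operatorname{spt}\gamma\}.
$$

The first inequality in (4.1), and its analogue for $\gamma'$, show that $\pi$ and $\pi'$ are uniformly Lipschitz on $O$. By (3.4) and (3.5), $a\int_Og\le Ct_n^2$. The sequence $u_n/t_n$ is bounded in $L^2$, so Lemma 4.1 makes it precompact near each point of $O$. Symmetrically, if the second marginals are bounded below on $O$, the choice $\varphi=-p$, $\psi=-p'$ gives the same conclusion for $v_n/t_n$.

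Under (C1), take $\Sigma=X\times X$ and $O=X$. Both sequences are then precompact in $L^2(X)$.

Under (C2), the triangle inequality gives $\pi=p$ and $u=v$. It also gives the Kantorovich–Rubinstein formula

$$
T_c(\alpha,\beta)=\max\Big\{\int\varphi\,(\beta-\alpha):\varphi(y)-\varphi(x)\le c(x,y)\Big\},
$$

which depends only on $\beta-\alpha$. So we may choose $\gamma$ to leave $\min(\alpha,\beta)$ in place and send $(\alpha-\beta)_+$ to $(\beta-\alpha)_+$, and likewise for $\gamma'$.

Suppose $\beta^0(x_0)\ne\alpha(x_0)$. For large $n$, the functions $\beta-\alpha$ and $\beta'-\alpha$ have a fixed sign, and are bounded away from zero, within some distance $2\rho$ of $x_0$. The net exports or imports of $O=\{x\in X:|x-x_0|<\rho\}$ thus travel at least a distance $\rho$. The first part of the proof, with $\Sigma=\{|x-y|\ge\rho\}$, gives (b).

The sequence in (a) is now $(\beta^0-\alpha)v_n/t_n$. It is precompact on the compact set $\{|\beta^0-\alpha|\ge\varepsilon\}$, and has norm at most $C\varepsilon$ on the complement. This proves (a). ∎

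### 4.2 The Gårding inequality

**Proposition 4.3.** *If $\mathcal W(\lambda^0)>0$ on $X$, there is $n$ such that, for all $\lambda,\lambda'$ within uniform distance $1/n$ of $\lambda^0$,*

$$
\langle\mathcal W(\lambda')-\mathcal W(\lambda),\ell\rangle+n\|P_n\ell\|^2\ge\frac1n\|\ell\|^2 .\tag{4.3}
$$

*Proof.* Otherwise, choose for each $n$ a pair violating (4.3), and set $t_n=\|\ell_n\|>0$. By (3.5), $\|P_n\ell_n\|=o(t_n)$. So $\ell_n/t_n$ tends weakly to zero in $L^2$.

From (3.8), (3.9) and the uniform convergence of the weights,

$$
\langle w_n'-w_n,\ell_n\rangle\ge a\|q_n'-q_n\|^2+\langle v_n\cdot\beta^0-u_n\cdot\alpha,\ell_n\rangle-o(t_n^2).
$$

The second term on the right is $o(t_n^2)$, by Proposition 4.2(a). The left side is less than $t_n^2/n$. Hence $\|q_n'-q_n\|=o(t_n)$, and (3.7) gives

$$
\|v_n-\ell_np^0\|=o(t_n).
$$

Now $p^0\cdot(\beta^0-\alpha)\ge\mathcal W(\lambda^0)>0$, so at every point some good has $\beta_i^0>\alpha_i$. By Proposition 4.2(b), $\ell_n/t_n$ is precompact near every point, hence in $L^2(X)$. It must then tend strongly to zero, which contradicts $\|\ell_n/t_n\|=1$. ∎

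## 5 Generic determinacy

### 5.1 Reduction to finite dimension

Let $\lambda^0$ and $n$ be as in Proposition 4.3, and let $\mathcal N$ be the open ball of $C(X)$ with centre $\lambda^0$ and radius $1/n$.

**Lemma 5.1.** *The map $F=\mathcal W+nP_n$ is a homeomorphism of $\mathcal N$ onto an open subset of $C(X)$, and is bi-Lipschitz for the $L^2$ norm.*

*Proof.* By (3.5) and (4.3), $F$ is Lipschitz and strongly monotone in $L^2$. It remains to show that it is open in $C(X)$.

For $f\in C(X)$, set $\Psi(\lambda)=\lambda-\varepsilon(F(\lambda)-f)$. On the relevant compact range, $s\mapsto p\cdot B(x,e^{-s}p)$ has a derivative between two positive constants. Together with (3.6), this gives, for small $\varepsilon$, some $\theta<1$ and a modulus $\omega$ such that

$$
\|\Psi\lambda'-\Psi\lambda\|\le\theta\|\ell\|,\qquad\|\Psi\lambda'-\Psi\lambda\|_\infty\le\theta\|\ell\|_\infty+\omega(\|\ell\|).
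$$

Fix $\lambda^1\in\mathcal N$ and a small $r>0$, and choose $\rho>0$ with $\omega(\rho)<(1-\theta)r$. If $f$ is uniformly close to $F(\lambda^1)$, then $\Psi$ preserves the set

$$
\{\lambda:\|\lambda-\lambda^1\|_\infty\le r,\ \|\lambda-\lambda^1\|\le\rho\}.
$$

The iterates $\lambda_j=\Psi^j\lambda^1$ form a Cauchy sequence in $L^2$. So $m=\limsup_{j,k}\|\lambda_j-\lambda_k\|_\infty$ satisfies $m\le\theta m$. The iterates thus converge uniformly, to a solution of $F(\lambda)=f$. ∎

### 5.2 A Debreu theorem with transport costs

**Theorem 5.2.** *Assume (U1)–(U3), and that each cost satisfies (C1) or (C2). Let $\alpha\in C(X,\mathbb R^N_{++})$. For almost every positive $w$, the following holds.*

*(i) Every equilibrium is regular, and only finitely many have prices below any given bound.*

*(ii) If there are at most countably many frictionless equilibria, then the equilibria for $w$ form a finite set. Moreover, all equilibria for $w'$ approach this set uniformly as $w'\to w$ in $C(X)$.*

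*The assumption in (ii) holds for $\alpha+a$, for Lebesgue-almost every constant $a\in\mathbb R^N_+$.*

*Proof.* Fix a series (2.2). The set $\{\lambda:\mathcal W(\lambda)>0\}$ is covered by countably many balls $\mathcal N$ as above. To prove regularity, it is enough to treat one of them.

On the open set $F(\mathcal N)$, let

$$
H=\mathcal W\circ F^{-1}=\operatorname{id}-nP_nF^{-1}.
$$

This map is Lipschitz for the $L^2$ norm and preserves the cosets of $E_n$. Let $\mathcal C$ be the Borel set of those $f$ for which $E_n\ni e\mapsto H(f+e)$ is not differentiable at $0$, or has a singular derivative there. By Rademacher's theorem and the area formula, $H(\mathcal C)$ meets each coset of $E_n$ in a Lebesgue null set. It is an analytic set, hence universally measurable. Conditioning on $(\xi_j)_{j>n}$ shows that $w\notin H(\mathcal C)$ almost surely.

For such a $w$, let $\lambda\in\mathcal N$ solve $\mathcal W(\lambda)=w$, and set $f=F(\lambda)\notin\mathcal C$. Any solution of $H(f')=w'$ has the form $f'=f+(w'-w)+e$ with $e\in E_n$. For $f'$ of this form,

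$$
H(f')-w'=Me+o(\|e\|)+O(\|w'-w\|)\in E_n,
$$

where $M$ is invertible. Every solution with $e$ small therefore satisfies $\|e\|\le C\|w'-w\|$. With Lemma 5.1 and (3.5), this gives (R2). Brouwer's theorem, applied to $e\mapsto e-M^{-1}(H(f')-w')$ on a ball of radius $C\|w'-w\|$, gives (R1).

Now let $(p^k,\beta^k)$ be equilibria for $w^k$, where $w^k\to w$ uniformly. If the prices are bounded, Lemma 3.1 and Ascoli's theorem give a subsequence converging uniformly to positive prices. The weights $\Lambda(\cdot,p^k,\pi^k\cdot\alpha+w^k)$ converge as well, so the limit is an equilibrium for $w$. As equilibria are isolated, (i) follows.

Suppose instead that $M_k=\|p^k\|_\infty\to\infty$. Along a subsequence, $p^k/M_k$ and $\pi^k/M_k$ converge uniformly to the same constant unit vector $\bar p$. Lemma 3.1 applies to $p^k/M_k$, because $p^k\cdot\beta^k\ge p^k\cdot\alpha$. So $\bar p\in\mathbb R^N_{++}$, and $\beta^k\to\bar\beta=\mathcal D(\cdot,\bar p,\bar p\cdot\alpha)$ uniformly. Thus $\bar p$ is a frictionless equilibrium, and (3.2) yields

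$$
\int w=\sum_iT_{c_i}(\alpha_i,\bar\beta_i).
$$

Under the assumption of (ii), this confines $\int w$ to a countable set. That event has probability zero, since some $e_j$ has nonzero integral. This proves (ii).

The last assertion is Debreu's argument [6]. Normalize $\bar p_N=1$, and consider the first $N-1$ components of aggregate excess demand as a $C^1$ function of $(\bar p,a)$. Variations of $a$ orthogonal to $\bar p$ leave incomes unchanged, so this function is a submersion. Its zero set is a $C^1$ manifold of dimension $N$. By Sard's theorem, the projection of this manifold on $a$ has discrete fibres for almost every $a$. ∎

**Remark 5.3.** The theorem does not assert existence, and (3.2) rules it out when $\int w$ is large. Equilibria can nevertheless exist on open sets of $w$. Suppose that all costs satisfy (C2) and that, at some $\lambda^0$, the net trade $z=\beta^0-\alpha$ satisfies

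$$
-D^2U(x,\beta^0)z\cdot z<4\,\nabla U(x,\beta^0)\cdot z\quad\text{on }X .
$$

This resembles the condition of Mitjushin and Polterovich [13]. With $h=q'-q$, formulas (3.7)–(3.9) give, as $\lambda,\lambda'\to\lambda^0$,

$$
\langle w'-w,\ell\rangle\ge\int e^{\lambda^0}\big(-(D^2U)^{-1}h\cdot h+\ell\,z\cdot h+\ell^2\,\nabla U\cdot z\big)-o(\|\ell\|^2).
$$

The quadratic form in $(h,\ell)$ is positive definite. So the proof of Lemma 5.1 applies to $\mathcal W$ itself, and every $w$ near $\mathcal W(\lambda^0)$ has an equilibrium.

For an example, take any $U$ and $X=[-1,1]$, with two goods and $c_i=|x-y|$. Put $p=(2+x,2-x)$ and $\beta^0=B(\cdot,p)$, and define $\alpha$ by $z=\varepsilon(x,-x)+\frac\varepsilon6(1-3x^2)(1,1)$. Markets clear, $p\cdot z=2\varepsilon/3$, and the condition holds for small $\varepsilon$.

## 6 Robust indeterminacy for polygonal norms

We now take $X=[0,1]^2$, with points $x=(s,t)$, and $N=3$. All three costs equal $|x-y|_*$, where the norm satisfies, for some $\kappa>0$,

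$$
|(s,t)|_*=|s|+|t|\qquad\text{whenever }|t|\le\kappa|s| .\tag{6.1}
$$

By convexity, $|(s,t)|_*\ge|s|+|t|$ everywhere. The Manhattan norm satisfies (6.1). So does any polygonal norm in suitable coordinates: if $l_1,l_2$ are the linear forms defining two adjacent edges of its unit ball, take $s=(l_1+l_2)/2$ and $t=(l_1-l_2)/2$.

**Theorem 6.1.** *Assume (6.1). There are a utility $\bar U$, smooth on $X\times\mathbb R^3_{++}$ and satisfying (U1)–(U3), and smooth positive endowments $\bar\alpha,\bar w$, with the following property. Let $(\alpha,w)$ be close enough to $(\bar\alpha,\bar w)$ in $C^1(X)$. Let $U$ satisfy (U1)–(U3) and be close enough to $\bar U$ in $C^2_{\rm loc}(X\times\mathbb R^3_{++})$. Then the set of equilibria contains a homeomorphic copy of $[0,1]^{\mathbb N}$, whose points have pairwise distinct allocations.*

We look for prices of the form

$$
p(s,t)=q(t)+s\sigma,\qquad\sigma=(1,1,-1).
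$$

Let $Z(t,q)$ be the total excess demand on the horizontal line at height $t$, and $J(t)$ the northward flow across that line. Market clearing will reduce to the relay system

$$
\dot J=-Z(t,q),\qquad|\dot q_i|\le1,\qquad\dot q_iJ_i=|J_i|\quad\text{a.e.},\tag{6.2}
$$

with $J(0)=J(1)=0$.

### 6.1 A dissipative bounce

In the next lemma, the flow of good 3 moves like a bouncing ball. During the bounce, goods 1 and 2 leave rest and return to it, and they absorb part of the energy of the ball. Let $Q$ be the closed ball of radius $100$ centred at the origin of $\mathbb R\times\mathbb R^3$.

**Lemma 6.2.** *There are an invertible matrix $A$, a vector $b\in(-1,1)^3$, and numbers $\delta>0$, $\theta<1$ with the following property. Let $Z$ be $\delta$-close in $C^1(Q)$ to $Z^0(t,q)=-A(q-tb)$, with $Z(0,0)=0$. Then (6.2) has a solution on an interval $[0,T]$, with $T\le25$, such that*

$$
q(0)=0,\quad J(0)=(0,0,18),\quad Z(T,q(T))=0,\quad J(T)=(0,0,18\rho^2),
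$$

*where $0<\rho\le\theta$. This solution, $T$ and $\rho$ depend continuously on $Z$.*

*Proof.* **The linear system.** Let $\varepsilon,\eta\ge0$ be small, and write $\chi=(1-\dot q_3)/2$. Define $A$ and $b$ by requiring that $\ddot J=A(\dot q-b)$ be the system

$$
J_1=Y_1+\big(1-\tfrac{37}8\varepsilon\big)Y_2,\qquad J_2=Y_2,\qquad J_3=Y_3+\eta Y_2,
$$

$$
\ddot Y_1=\dot q_1+\varepsilon\chi,\qquad\ddot Y_2=3\dot q_2-3\dot q_1-2-6\varepsilon\chi,\qquad\ddot Y_3=-\dot q_3 .
$$

Then $b=(-\frac\varepsilon2,\frac23+\frac\varepsilon2,0)$. The principal minors of $A$ for the index sets $\{2\}$, $\{1,2\}$ and $\{1,2,3\}$ are $3$, $3$ and $-3$.

**Nine equations.** Take times $(t_1,\dots,t_9)$ close to

$$
(5,\ 6,\ 7,\ 9,\ 17,\ 18,\ 19,\ 21,\ 24).\tag{6.3}
$$

Starting from $q(0)=0$, prescribe the following slopes on $[0,t_9]$:

- $\dot q_1=1$ on $(t_4,t_5)$, and $\dot q_1=-1$ on $(t_1,t_4)\cup(t_5,t_8)$;
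- $\dot q_2=1$ on $(t_3,t_7)$;
- $\dot q_3=-1$ on $(t_2,t_6)$, and $\dot q_3=1$ elsewhere.

When $\dot q_i$ is not prescribed, call good $i$ *idle*, and determine $q_i$ by keeping $Z_i(t,q)$ constant. The implicit function theorem allows this, because the idle set is $\{1,2\}$, $\{2\}$ or empty. Set $J(t)=(0,0,18)-\int_0^tZ$, and impose

$$
J_3(t_2)=J_3(t_6)=\dot J_3(t_9)=0,\tag{6.4}
$$

$$
J_2(t_7)=\dot J_2(t_7)=J_1(t_8)=\dot J_1(t_8)=0,\tag{6.5}
$$

$$
J_1(t_4)=J_1(t_5)=0 .\tag{6.6}
$$

These nine expressions are $C^1$ functions of the times. They depend continuously, in the $C^1$ norm, on $Z\in C^1(Q)$. A solution with invertible Jacobian therefore persists, and varies continuously, when $Z$ is perturbed. At any solution, $J_i=0$ wherever good $i$ is idle.

**A nondegenerate solution for $Z=Z^0$ and $\eta=0$.** Equations (6.4) involve only $t_2,t_6,t_9$, and have the nondegenerate solution $(6,18,24)$. Thus $\chi=\mathbf 1_{(6,18)}$.

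Write $t_4=t_*-r$, $t_5=t_*+r$ and $y=|t-t_*|$. For $\varepsilon=0$, equations (6.5) are solved by taking $t_1,t_8=t_*\mp2r$ and $t_3,t_7=t_*\mp\frac32r$. This gives

$$
Y_1=\begin{cases}\frac12y^2-r^2,&y\le r,\\-\frac12(2r-y)_+^2,&y\ge r,\end{cases}\qquad
Y_2=\begin{cases}\frac32r^2-y^2,&y\le r,\\ \frac12(3r-2y)_+^2,&y\ge r.\end{cases}\tag{6.7}
$$

The second derivatives of $Y_1$ and $Y_2$ are nonzero at the ends of their supports. So $(Y_2,\dot Y_2)(t_7)$ has an invertible Jacobian in $(t_3,t_7)$, and $(Y_1,\dot Y_1)(t_8)$ has one in $(t_1,t_8)$. Hence (6.5) determines these four times smoothly in terms of $(t_*,r,\varepsilon)$.

It remains to solve (6.6), that is, $J_1(t_*\pm r)=0$. By (6.7), these two equations hold identically when $\varepsilon=0$. We therefore differentiate in $\varepsilon$.

At the ends of its support, each $Y_i$ vanishes together with $\dot Y_i$, so $\partial_\varepsilon Y_i$ vanishes there too. It follows that, at $\varepsilon=0$,

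$$
\partial_\varepsilon Y_1=g_2,\qquad\partial_\varepsilon Y_2=-6g_{3/2},
$$

where $g_m$ solves $\ddot g_m=\chi$ with $g_m(t_*\pm mr)=0$. Put $\mu=(t_*-6)/r$ and $\nu=(18-t_*)/r$. These are local coordinates in place of $(t_*,r)$, and both exceed $1$. Direct integration gives

$$
\frac{g_m(t_*\pm r)}{r^2}=\frac{1-m^2}2+\frac{(m\mp1)(m-\mu)_+^2+(m\pm1)(m-\nu)_+^2}{4m}.
$$

Since $\partial_\varepsilon J_1=g_2-6g_{3/2}-\frac{37}8Y_2$, we obtain

$$
\frac4{r^2}\,\partial_\varepsilon J_1(t_*\pm r)=\psi(\mu)+\psi(\nu)-\frac14\pm\big(\phi(\nu)-\phi(\mu)\big),\tag{6.8}
$$

where

$$
\psi(\tau)=(2-\tau)_+^2-6(\tfrac32-\tau)_+^2,\qquad\phi(\tau)=\tfrac12(2-\tau)_+^2-4(\tfrac32-\tau)_+^2 .
$$

The times (6.3) correspond to $(t_*,r)=(13,4)$, that is, to $(\mu,\nu)=(\frac74,\frac54)$. There $\psi(\mu)=\frac1{16}$, $\psi(\nu)=\frac3{16}$ and $\phi(\mu)=\phi(\nu)=\frac1{32}$, so both expressions (6.8) vanish. The Jacobian of $(\psi(\mu)+\psi(\nu),\,\phi(\nu)-\phi(\mu))$ is

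$$
\det\begin{pmatrix}-1/2&3/2\\1/4&5/4\end{pmatrix}=-1 .
$$

Apply the implicit function theorem to $\varepsilon^{-1}J_1(t_*\pm r)$. For small $\varepsilon>0$, it gives a nondegenerate solution of (6.4)–(6.6), which tends to (6.3) as $\varepsilon\to0$.

**Loss of energy.** Fix such an $\varepsilon$, and then a small $\eta>0$, so that the solution persists. We have $Y_2(t_2)=0$, while $Y_2(t_6)$ is close to $2$. By (6.4), $Y_3(t_2)=0$ and $Y_3(t_6)=-\eta Y_2(t_6)$. The quantity $\frac12\dot Y_3^2+\dot q_3Y_3$ is constant on each of $(0,t_2)$, $(t_2,t_6)$ and $(t_6,t_9)$. Therefore

$$
J_3(t_9)=18-2\eta Y_2(t_6)<18 .
$$

We choose $\theta<1$ with $J_3(t_9)<18\theta^2$, and then $\delta$ so small that the solution and this inequality persist.

**The inequalities in (6.2).** Consider first $Z=Z^0$ with $\varepsilon=\eta=0$ and the times (6.3). The idle slopes are $\dot q_1=0$ and $\dot q_2\in\{\frac23,-\frac13\}$, all strictly between $-1$ and $1$. By (6.7), $J_1$ equals $\frac12(r^2-y^2)$ for $y\le r$, then $\frac12(r-y)(5r-3y)$ for $r\le y\le\frac32r$, and then $Y_1$. Also $J_2>0$ on $(t_3,t_7)$, and $J_3<0$ exactly on $(6,18)$.

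So each $J_i$ has the sign of its prescribed slope. The zeros where it changes sign are simple, and its one-sided second derivative is nonzero where it leaves or reaches rest. Our perturbed solutions are $C^2$-close to this one on each of the nine intervals, and satisfy (6.4)–(6.6). All these sign conditions thus persist when $\varepsilon$, $\eta$ and $\delta$ are small. We take $T=t_9$. ∎

### 6.2 The economy

Fix $A$ and $b$ as in Lemma 6.2, and put $\bar q(t)=(3,3,3)+tb$. For given data $(U,\alpha,w)$, define

$$
Z(t,q)=\int_0^1\big(\mathcal D(x,q+s\sigma,(q+s\sigma)\cdot\alpha+w)-\alpha\big)\,ds,\qquad x=(s,t).
$$

**Lemma 6.3.** *There are smooth data $(\bar U,\bar\alpha,\bar w)$, with positive endowments and satisfying (U1)–(U3), such that*

$$
Z(t,\bar q(t))=0,\qquad\partial_qZ(t,\bar q(t))=-A\qquad\text{for }t\in[0,1].
$$

*Moreover, for some $a>0$, the excess demand $\bar z$ at the prices $\bar q(t)+s\sigma$ satisfies*

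$$
-\sigma_i\int_0^s\bar z_i(s',t)\,ds'\ge a\,s(1-s),\qquad i=1,2,3.\tag{6.9}
$$

*Proof.* Write $p=\bar q(t)+s\sigma$, whose components are at least $1$. Define $g>0$ by $p_1+p_2-gp_3=(2s-1)/6$, and put

$$
z^0=-\partial_s\big(s(1-s)(1,1,-g)\big).
$$

This function is analytic, has zero mean in $s$, and satisfies (6.9). Also $p\cdot z^0=s(1-s)(1+g)+\frac16>0$.

Let $\bar z=z^0+\zeta(s)$, where $\zeta_1,\zeta_2,\zeta_3$ are small, smooth, nonzero functions with zero mean and disjoint compact supports in $(0,1)$. Then (6.9) still holds and $\bar w:=p\cdot\bar z>0$. Choose a constant vector $\bar\beta$ so large that it and $\bar\alpha:=\bar\beta-\bar z$ are positive.

Let $S(x)$ be the orthogonal projection on $p(x)^\perp$. We claim that, for each $t$, the linear map

$$
\Xi\mapsto\int_0^1S\,\Xi\,\bar z\bar z^{\mathsf T}\,ds
$$

on $3\times3$ matrices is invertible. If $\Xi$ lies in its kernel, taking the scalar product with $\Xi$ gives $S\Xi\bar z=0$ for all $s$. Then $S\Xi z^0=0$ outside the supports of the $\zeta_i$, hence everywhere by analyticity. So $S\Xi\zeta=0$, and each column of $\Xi$ is parallel to $p(s,t)$ for all $s$ in some interval. The direction of $p$ varies with $s$, so $\Xi=0$.

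We can therefore choose a smooth $\Xi(t)$ such that $\iota=p/|p|^2+S\Xi\bar z$ satisfies

$$
\int_0^1(S+\iota\bar z^{\mathsf T})\,ds=A .
$$

Since $\iota\cdot p=1$, the matrix $M=S+\iota\iota^{\mathsf T}$ is positive definite and $Mp=\iota$.

Suppose that $\nabla\bar U(x,\bar\beta)=p$ and $D^2\bar U(x,\bar\beta)=-M^{-1}$. Then the demand is $\bar\beta$. Its variation $\dot\beta$ under a price change $\dot p$ is characterized by

$$
\dot\beta+M\dot p\in\mathbb R\,Mp,\qquad p\cdot\dot\beta=-\bar z\cdot\dot p .
$$

The solution is $\dot\beta=-(S+\iota\bar z^{\mathsf T})\dot p$, which gives $\partial_qZ=-A$.

It remains to construct $\bar U$. Let $V(\beta)=\sum_i\sqrt{\beta_i}$. For small $\tau>0$, put $\tilde p=p-\tau\nabla V(\bar\beta)$ and $\tilde H=M^{-1}+\tau D^2V(\bar\beta)$, and define

$$
\bar U(x,\beta)=\tau V(\beta)+\vartheta\Big(\tilde p\cdot(\beta-\bar\beta)-\tau\sqrt{\tau^2+\tilde H(\beta-\bar\beta)\cdot(\beta-\bar\beta)}\Big).
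$$

Here $\vartheta$ is smooth, concave and nondecreasing, equal to the identity on $(-\infty,1]$ and constant near $+\infty$. The argument of $\vartheta$ is concave in $\beta$, with partial derivatives bounded below by a positive constant. So $\bar U$ equals $\tau V$ plus a constant for large $|\beta|$, and (U1)–(U3) hold. Its derivatives at $\bar\beta$ are the required ones. ∎

### 6.3 Proof of Theorem 6.1

Let $(U,\alpha,w)$ be close to the data of Lemma 6.3. On a fixed tube around the graph of $\bar q$, the map $Z$ is then $C^1$-close to that of the lemma. Its zeros in a fixed smaller tube form a $C^1$ curve $q^*$, close to $\bar q$ in $C^1$. In particular $|\dot q_i^*|<1$, so $(q^*,0)$ solves (6.2). Along this curve, $DZ$ is close to $DZ^0=(Ab,-A)$.

**Localized solutions.** For $t_0\in(0,1)$ and small $h\ne0$ of either sign, the rescaled map

$$
(\tau,\xi)\mapsto h^{-1}Z\big(t_0+h\tau,\,q^*(t_0)+h\xi\big)
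$$

satisfies the assumptions of Lemma 6.2. If $(\tilde q,\tilde J)$ is the corresponding solution, then

$$
q(t_0+h\tau)=q^*(t_0)+h\tilde q(\tau),\qquad J(t_0+h\tau)=h^2\tilde J(\tau)
$$

solves (6.2). It starts from $(q^*(t_0),(0,0,18h^2))$ and ends at a state of the same form, with $(t_0,h)$ replaced by $(t_0+hT,\rho h)$.

Iterate this construction. As $\rho\le\theta$, the endpoints converge to a point within distance $25|h|/(1-\theta)$ of $t_0$, and $q-q^*$ and $J$ tend to zero there. Do this starting from both $h$ and $-h$, and extend by $(q^*,0)$ on either side. For every small $h\ge0$, we obtain a solution of (6.2) on $[0,1]$ with $J_3(t_0)=18h^2$. It equals $(q^*,0)$ outside $[t_0-Ch,t_0+Ch]$, and differs from it by $O(h)$. It depends continuously on $h$ in the uniform norm, because each bounce does and the later bounces are uniformly small.

Choose infinitely many disjoint intervals in $(0,1)$. At the centre of the $k$-th one, place such a solution, with a parameter $h_k\in[0,\bar h_k]$ small enough for it to fit inside. We get a continuous injective family of solutions of (6.2), indexed by $\prod_k[0,\bar h_k]$. All have $J(0)=J(1)=0$, and we can make them as close to $(q^*,0)$ as we wish.

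**These solutions are equilibria.** Set $p=q(t)+s\sigma$. Each $p_i$ is $1$-Lipschitz for $|\cdot|_*$, so $\pi=p$. Let $\beta=\mathcal D(\cdot,p,p\cdot\alpha+w)$ and $z=\beta-\alpha$, which is uniformly close to $\bar z$. Define the flux

$$
\Phi_i(s,t)=\Big(-\int_0^sz_i(s',t)\,ds'-(3s^2-2s^3)\dot J_i(t),\ \ 6s(1-s)J_i(t)\Big).
$$

Then $\operatorname{div}\Phi_i=-z_i$, and $\Phi_i$ is tangent to $\partial X$ by (6.2). In particular $\int z_i=0$.

The first component $\Phi_i^1$ differs from $-\int_0^s\bar z_i$ by a function which vanishes at $s=0,1$ and has a small derivative in $s$. So (6.9) gives $\sigma_i\Phi_i^1\ge\frac a2s(1-s)$. As $J$ is small, we also have $|\Phi_i^2|\le\kappa|\Phi_i^1|$. By (6.1) and (6.2),

$$
\nabla p_i\cdot\Phi_i=|\Phi_i^1|+|\Phi_i^2|=|\Phi_i|_*\quad\text{a.e.}
$$

Hence every $\varphi$ which is $1$-Lipschitz for $|\cdot|_*$ satisfies

$$
\int\varphi z_i=\int\nabla\varphi\cdot\Phi_i\le\int|\Phi_i|_*=\int p_iz_i .
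$$

By Kantorovich–Rubinstein duality, any optimal plan from $\alpha_i$ to $\beta_i$ is supported in $\{G_i=0\}$. Thus $(p,\beta)$ is an equilibrium.

Finally, the allocation determines $J(t)=-\int_0^t\int_0^1z$, and $J$ determines every $h_k$. So distinct parameters give distinct allocations. Our family is a continuous injection of a compact product of intervals, hence a homeomorphism onto its image. ∎
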